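\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}

\begin{document}
\title{A Single-Link Proof of Collision Avoidance for Heterogeneous Platoons under Set-Theoretic Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the collision avoidance theorem of Pandey, Basu Roy and Baldi for heterogeneous platoons under set-theoretic model reference adaptive control. Their proof establishes external positivity of a virtual platoon and then compares two complete platoons. We replace both steps by one elementary lemma on a single predecessor-follower link. As in their proof, the tracking errors must start inside the barrier, and the nominal platoon must respect the standstill distance, for which we give an explicit sufficient condition. We also restore a square root missing from the printed constant. Examples show that the printed statement fails without the last hypothesis or without the square root. The argument gives a smaller sufficient standstill distance, and a short supplement makes it independent of the number of vehicles.
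\end{abstract}

\begin{IEEEkeywords}
collision avoidance, cooperative adaptive cruise control, heterogeneous platoon, barrier Lyapunov function, disturbance decoupling.
\end{IEEEkeywords}

\section{Introduction}
Cooperative Adaptive Cruise Control (CACC) lets a vehicle follow closely by using the input communicated by its predecessor. For identical vehicles, the protocol of \cite{ploeg} is string stable and makes the spacing error independent of the predecessor's motion, a decoupling property studied in general in \cite{wijnbergen}. When the vehicles differ and their parameters are unknown, model reference adaptive control (MRAC) can steer the actual platoon (AP) towards a homogeneous reference platoon (RP) \cite{harfouch}. Collisions can be excluded for suitable nominal dynamics by external positivity \cite{lunze,liu}, but this alone says nothing about the AP while the gains are adapting.

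Pandey, Basu Roy and Baldi \cite{pandey} addressed this transient with set-theoretic MRAC \cite{arabi}, in which a barrier Lyapunov function \cite{tee} confines the tracking errors. Their main result \cite[Theorem 6]{pandey} gives a standstill distance above which the AP never collides. Its proof introduces a third, virtual platoon (VP), and shows by transfer functions that the VP is externally positive. It then stacks the RP and the VP into two large systems and bounds their difference through a matrix exponential of order $4N$, where $N$ is the number of followers. We know of no other proof.

The first contribution of this note is a simpler proof. We do not establish nominal safety and closeness to the nominal platoon separately. Instead, we pass one scalar inequality down the string: a lower bound on the reference velocity, which loses at most a fixed amount at each link. Transfer functions and the analysis of stacked systems are not needed, and the VP appears only if one chooses to state the hypothesis in terms of it. The barrier estimate is that of \cite{arabi,pandey}, proved here once for all vehicles. The controller is unchanged, and any initial tracking errors inside the barrier are allowed. The printed theorem needs two corrections, namely a nominal safety hypothesis that its proof uses and a square root in one constant. We prove the corrected statement and show in Remark \ref{rem:printed} that neither correction can be omitted. As a second contribution, under the same hypotheses, we obtain a sufficient standstill distance that does not depend on $N$.

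The unperturbed form of our induction is known. It underlies the positivity results of \cite{lunze,liu}, and it is explicit in Barkai \emph{et al.} \cite[Lemma 3.3]{barkai} for identical double integrators with zero spacing errors. A perturbed version is suggested in \cite[Remark 3.1]{barkai} and left for future work. Link-wise velocity bounds with additive offsets have also been obtained for other, nonlinear controllers \cite{theodosis,trakas}. Our step is to run such an induction along the RP, with the predecessor's tracking error as the perturbation.

Sections \ref{sec:prelim} and \ref{sec:model} contain the tools and the model. Section \ref{sec:link} proves the single-link lemma, Section \ref{sec:mrac} bounds the tracking errors, and Section \ref{sec:collision} proves collision avoidance.

\begin{notation}
As in \cite{pandey}, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, $\|x\|_P=\sqrt{x^TPx}$, and $\alpha_N=\{1,\dots,N\}$. Inequalities between signals are meant for all $t\geq0$.
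\end{notation}

\section{Preliminaries}\label{sec:prelim}
Fix $c>0$. For $0\leq n<c$, the barrier function used in \cite{pandey} and its derivative with respect to $n^2$ are
\begin{equation}\label{eq:psi}
\psi(n)=\frac{n^2}{c-n},\qquad \psi'(n)=\frac{2c-n}{2(c-n)^2}>0.
\end{equation}
We also use the following fact. For $h>0$ and a constant $m$,
\begin{equation}\label{eq:lag}
h\dot y+y\geq m\ \text{ and }\ y(0)\geq m\quad\Longrightarrow\quad y\geq m,
\end{equation}
because $e^{t/h}(y(t)-m)$ is nondecreasing.

\section{Platoon Model}\label{sec:model}
The AP consists of a leader $j=0$ and followers $j\in\alpha_N$, with velocities $v_j$ and accelerations $a_j$ obeying
\begin{equation}\label{eq:plant}
\dot v_j=a_j,\qquad \tau_j\dot a_j=-a_j+\Lambda_j(u_j+u_{ad,j}).
\end{equation}
The constants $\tau_j,\Lambda_j>0$ are unknown. Here $u_j$ is the baseline input, written $u_{bl,j}$ in \cite{pandey}, and $u_{ad,j}$ is the adaptive input. The gap $s_j$ in front of follower $j$ satisfies $\dot s_j=v_{j-1}-v_j$. Given a time gap $h>0$ and a standstill distance $r_j>0$, the spacing error is $e_j=s_j-r_j-hv_j$.

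We write $x_0=(v_0,a_0,u_0)^T$ for the leader, $x_j=(e_j,v_j,a_j,u_j)^T$ for the followers, and $w_j=(v_j,u_j)^T$ for all vehicles. Additional subscripts and accents on a state carry over to its components and to $w$. Thus
\begin{equation}\label{eq:gap}
s_j=r_j+Cx_j,\qquad C=[\,1\ \ h\ \ 0\ \ 0\,].
\end{equation}

\subsection{Baseline Controller}
With a bounded external command $u_{in}$, the baseline inputs are those of \cite{ploeg}:
\begin{equation}\label{eq:baseline}
\begin{split}
h\dot u_0&=-u_0+u_{in},\\
h\dot u_j&=-u_j+k_pe_j+k_d\dot e_j+u_{j-1},\quad j\in\alpha_N.
\end{split}
\end{equation}
Fix a nominal time constant $\bar\tau>0$ and gains $k_p>0$, $k_d>\bar\tau k_p$. A follower with $\tau_j=\bar\tau$, $\Lambda_j=1$ and $u_{ad,j}=0$ obeys $\dot x_j=A_mx_j+B_ww_{j-1}$, where
\begin{equation*}
A_m=\begin{bmatrix}
0&-1&-h&0\\ 0&0&1&0\\ 0&0&-\frac1{\bar\tau}&\frac1{\bar\tau}\\[2pt]
\frac{k_p}{h}&-\frac{k_d}{h}&-k_d&-\frac1h
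\end{bmatrix},\quad
B_w=\begin{bmatrix}1&0\\0&0\\0&0\\[2pt] \frac{k_d}{h}&\frac1h\end{bmatrix}.
\end{equation*}
The eigenvalues of $A_m$ are $-1/h$ and the roots of $\bar\tau\chi^3+\chi^2+k_d\chi+k_p$. By the Routh--Hurwitz test $A_m$ is Hurwitz, so
\begin{equation}\label{eq:gamma}
\gamma=\int_0^\infty\|e^{A_mt}B_w\|\,dt<\infty.
\end{equation}

\section{Single-Link Dynamics and Its Properties}\label{sec:link}
\begin{definition}\label{def:aligned}
(Nominal motion and alignment) A triple $(v_p,a_p,u_p)$ of continuous signals is nominal if $\dot v_p=a_p$ and $\bar\tau\dot a_p=u_p-a_p$. A follower state $(e,v,a,u)^T$ is aligned with this triple at a given instant if, at that instant,
\begin{equation}\label{eq:aligned}
e=0,\quad v_p-v=ha,\quad a_p-a=h(u-a)/\bar\tau.
\end{equation}
\end{definition}
For example, two vehicles cruising at the same constant speed with the desired gap are aligned.

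\begin{lemma}\label{lem:link}
Let $(v_p,a_p,u_p)$ be nominal, let $d$ be continuous with $\|d\|\leq\delta$, and let $x=(e,v,a,u)^T$ solve
\begin{equation}\label{eq:link}
\dot x=A_mx+B_w\big((v_p,u_p)^T+d\big)
\end{equation}
from an aligned initial state. If $v_p\geq m$ and $v(0)\geq m$ for a constant $m$, then
\begin{equation}\label{eq:linkbound}
e\geq-\gamma\delta,\qquad v\geq m-\gamma\delta.
\end{equation}
\end{lemma}
\begin{proof}
Write $x=x^\circ+\xi$, where $x^\circ$ solves \eqref{eq:link} with $d=0$ and $x^\circ(0)=x(0)$. Then $\xi(t)=\int_0^te^{A_m(t-t')}B_wd(t')\,dt'$, so $\|\xi\|\leq\gamma\delta$. The first row of the equation for $x^\circ$ is
\begin{equation}\label{eq:row1}
\dot e^\circ=v_p-v^\circ-h\dot v^\circ.
\end{equation}
The operator $\bar\tau\frac{d^2}{dt^2}+\frac{d}{dt}$ sends $v_p$ to $u_p$ and $v^\circ$ to $u^\circ$. Applying it to \eqref{eq:row1} and using the fourth row gives
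\begin{equation*}
\bar\tau\dddot e^{\,\circ}+\ddot e^\circ=u_p-u^\circ-h\dot u^\circ=-k_pe^\circ-k_d\dot e^\circ.
\end{equation*}
Alignment says that $e^\circ,\dot e^\circ,\ddot e^\circ$ vanish at $t=0$. Hence $e^\circ\equiv0$, and \eqref{eq:row1} becomes
\begin{equation}\label{eq:filter}
h\dot v^\circ+v^\circ=v_p.
\end{equation}
By \eqref{eq:lag}, $v^\circ\geq m$. Adding $\xi$ proves \eqref{eq:linkbound}.
\end{proof}

\section{MRAC Augmentation of the Platoon}\label{sec:mrac}
This section restates the controller of \cite{pandey} in a notation common to the leader and the followers.

\subsection{Reference Dynamics}
The reference leader $x_{r,0}$ is a nominal triple with $h\dot u_{r,0}=-u_{r,0}+u_{in}$. Each reference follower is driven by its actual predecessor. In terms of the tracking errors $\tilde x_j=x_j-x_{r,j}$,
\begin{equation}\label{eq:RP}
\begin{split}
\dot x_{r,j}&=A_mx_{r,j}+B_ww_{j-1}\\
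&=A_mx_{r,j}+B_w(w_{r,j-1}+\tilde w_{j-1}),\quad j\in\alpha_N.
\end{split}
\end{equation}

\subsection{MRAC Design}
For $j\in\alpha_N$, set $F_j=A_m$, $b_j=(0,0,1,0)^T$ and $\phi_j=x_j$. For the leader, choose $\beta_1,\beta_2<0$ and $\beta_3\in\mathbb R$, and set
\begin{equation*}
F_0=\begin{bmatrix}0&1&0\\ \beta_1&\beta_2&\beta_3\\0&0&-\frac1h\end{bmatrix},\quad
b_0=\begin{bmatrix}0\\1\\0\end{bmatrix},\quad
\phi_0=\begin{bmatrix}x_0\\ \tilde x_0\end{bmatrix}.
\end{equation*}
Every $F_j$ is Hurwitz. Choose symmetric positive definite matrices $\Gamma_j$ and $Q_j$, with $Q_1=\dots=Q_N$, and let $P_j>0$ solve $F_j^TP_j+P_jF_j=-Q_j$. The adaptive inputs are
\begin{equation}\label{eq:law}
u_{ad,j}=\hat k_j^T\phi_j,\quad
\dot{\hat k}_j=-\Gamma_j\psi'(\|\tilde x_j\|_{P_j})\,\phi_j\,\tilde x_j^TP_jb_j.
\end{equation}
This law is defined only inside the barrier, so the following is required.

\begin{assumption}\label{as:barrier}
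$\|\tilde x_j(0)\|_{P_j}<c$ for $0\leq j\leq N$.
\end{assumption}

\begin{lemma}\label{lem:tracking}
Under Assumption \ref{as:barrier}, the closed-loop solution exists for all $t\geq0$, and for $0\leq j\leq N$,
\begin{equation}\label{eq:Z}
\|\tilde x_j\|<\mathcal Z:=\frac{c}{\sqrt\lambda},\qquad \lambda:=\min_i\lambda_{\min}(P_i).
\end{equation}
\end{lemma}
\begin{proof}
Let $\theta_j=\Lambda_j/\tau_j>0$. Subtracting the reference equations from \eqref{eq:plant} and \eqref{eq:baseline} shows that $\dot{\tilde x}_j-F_j\tilde x_j$ vanishes outside the acceleration row. That row equals $\theta_ju_{ad,j}$ plus a fixed linear form in $\phi_j$, which we write as $-\theta_jk_j^T\phi_j$. With $\tilde k_j=\hat k_j-k_j$, this gives
\begin{equation}\label{eq:error}
\dot{\tilde x}_j=F_j\tilde x_j+\theta_jb_j\tilde k_j^T\phi_j.
\end{equation}
Let $V_j=\psi(\|\tilde x_j\|_{P_j})+\theta_j\tilde k_j^T\Gamma_j^{-1}\tilde k_j$. By \eqref{eq:law} and \eqref{eq:error}, the terms $\pm2\theta_j\psi'\,\tilde k_j^T\phi_j\,\tilde x_j^TP_jb_j$ in $\dot V_j$ cancel, leaving
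\begin{equation*}
\dot V_j=-\psi'(\|\tilde x_j\|_{P_j})\,\tilde x_j^TQ_j\tilde x_j\leq0.
\end{equation*}
On the maximal interval of existence, $\tilde k_j$ is therefore bounded and $\sup_t\|\tilde x_j\|_{P_j}<c$, which gives \eqref{eq:Z}. The RP is a linear system with bounded inputs $u_{in}$ and $\tilde w_j$, so it cannot escape in finite time either. The solution is thus global.
\end{proof}

\section{Collision Avoidance in the Actual Platoon}\label{sec:collision}
The result of \cite{pandey} is phrased through the VP, which is the RP with the tracking errors deleted: $x_{v,0}=x_{r,0}$ and, for $j\in\alpha_N$,
\begin{equation}\label{eq:VP}
\dot x_{v,j}=A_mx_{v,j}+B_ww_{v,j-1},\quad x_{v,j}(0)=x_{r,j}(0).
\end{equation}
Its threshold involves the constant
\begin{equation*}
\Omega=\int_0^\infty\|e^{\bar At}\|\,\|\bar B\|\,dt.
\end{equation*}
Here $\bar A$ is the state matrix of the $N$ followers in \eqref{eq:VP}, which is block lower triangular with $N$ diagonal blocks $A_m$, and $\bar B$ is block diagonal with $N$ blocks $B_w$.

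\begin{assumption}\label{as:safe}
(Nominal safety) One of the following holds.
\begin{itemize}
\item[(a)] The reference leader satisfies $v_{r,0}\geq0$. Each reference follower starts aligned with the reference vehicle ahead of it, and $v_{r,j}(0)\geq0$.
\item[(b)] The VP respects the standstill distances, that is, $Cx_{v,j}\geq0$ for all $j\in\alpha_N$.
\end{itemize}
\end{assumption}
Condition (b) is exactly the property of the VP used in the proof of \cite[Theorem 6]{pandey}. Condition (a) can be checked from the leader's command and the initial data, without a VP. It implies (b), by Lemma \ref{lem:link} with $\delta=m=0$, but the proof below handles it directly.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:barrier} and \ref{as:safe}, for every $j\in\alpha_N$,
\begin{equation}\label{eq:main}
s_j>r_j-(1+h)\mathcal Z-(1+hj)\gamma\mathcal Z.
\end{equation}
In particular, $s_j(t)>0$ for all $t\geq0$ whenever
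\begin{equation}\label{eq:threshold}
r_j>(1+h)\big(\mathcal Z+\Omega\sqrt N\mathcal Z\big).
\end{equation}
\end{theorem}
\begin{proof}
Put $x_{z,j}=x_{r,j}$ in case (a), and $x_{z,j}=x_{r,j}-x_{v,j}$ in case (b). In both cases, for $j\in\alpha_N$, we have $Cx_{r,j}\geq Cx_{z,j}$ and
\begin{equation*}
\dot x_{z,j}=A_mx_{z,j}+B_w(w_{z,j-1}+\tilde w_{j-1}).
\end{equation*}
All triples $(v_{z,j},a_{z,j},u_{z,j})$ are nominal. Moreover, $v_{z,0}\geq0$, and each follower starts aligned with $v_{z,j}(0)\geq0$. In case (b) this is because $x_{z,0}\equiv0$ and all initial states are zero.

By Lemma \ref{lem:tracking}, $\|\tilde w_{j-1}\|\leq\mathcal Z$. Apply Lemma \ref{lem:link} successively for $j=1,\dots,N$, with $\delta=\mathcal Z$ and $m=-(j-1)\gamma\mathcal Z$. This gives
\begin{equation}\label{eq:induction}
e_{z,j}\geq-\gamma\mathcal Z,\qquad v_{z,j}\geq-j\gamma\mathcal Z.
\end{equation}
By \eqref{eq:gap}, $s_j-r_j\geq C\tilde x_j+e_{z,j}+hv_{z,j}$. Since $C\tilde x_j>-(1+h)\mathcal Z$, we obtain \eqref{eq:main}.

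Finally, $e^{\bar At}$ has $N$ diagonal blocks $e^{A_mt}$, so the Frobenius norms satisfy $\|e^{\bar At}\|\,\|\bar B\|\geq N\|e^{A_mt}\|\,\|B_w\|$. Hence $\Omega\geq N\gamma$ and $(1+h)\Omega\sqrt N\geq(1+hj)\gamma$. Thus \eqref{eq:threshold} makes the right-hand side of \eqref{eq:main} positive.
\end{proof}

The proof of the main result is now complete. The next remark compares it with the printed statement.

\begin{remark}\label{rem:printed}
In \cite{pandey}, condition (b) is inferred from $Cx_{v,j}(0)\geq0$ and $v_{v,j}(0)\geq0$ alone, and \eqref{eq:threshold} is printed with $c/\lambda$ in place of $\mathcal Z=c/\sqrt\lambda$. Neither is valid in general. Take $N=1$, $u_{in}=0$, both leaders in the zero state, and $x_1(0)=\nu(-h,1,0,0)^T$ with $\nu>0$. The function $s_1-r_1=Cx_1$ does not depend on $r_1$, and it starts at $0$ with slope $-\nu$.

(i) Let $\tau_1=\bar\tau$, $\Lambda_1=1$, $\hat k_1(0)=0$ and $x_{r,1}(0)=x_1(0)$. The three platoons coincide, the two initial inequalities hold, and $Cx_1$ is proportional to $\nu$. Whatever $r_1$ is, a large $\nu$ causes a collision.

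(ii) Instead let $\nu=1$ and $x_{r,1}(0)=0$, with $c$ large. Assumptions \ref{as:barrier} and \ref{as:safe} hold. Fix $r_1>0$ so small that a collision occurs. By \eqref{eq:psi} and \eqref{eq:law}, replacing $(Q_j,c,\Gamma_j)$ by $(\rho^2Q_j,\rho c,\Gamma_j/\rho)$, $\rho>0$, changes neither the trajectories nor the assumptions, but divides $c/\lambda$ by $\rho$. For large $\rho$ the printed threshold is therefore below $r_1$.

If $\lambda\leq1$, then $c/\lambda\geq\mathcal Z$, and Theorem \ref{thm:main} covers the printed constant as well.
\end{remark}

The loss $\gamma\mathcal Z$ per link in \eqref{eq:induction} is pessimistic, because the adaptive input of a follower has no effect on the reference velocities behind it. This leads to a bound that is uniform in $N$.

\begin{proposition}\label{prop:uniform}
Let Assumptions \ref{as:barrier} and \ref{as:safe} hold, and put $\varepsilon=\max_{j\in\alpha_N}\|\tilde x_j(0)\|<\mathcal Z$. There is a constant $\kappa$, depending only on $h,\bar\tau,k_p,k_d$, such that for every $j\in\alpha_N$,
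\begin{equation}\label{eq:uniform}
s_j>r_j-(1+h)(1+\gamma)\mathcal Z-\kappa\varepsilon.
\end{equation}
\end{proposition}
\begin{proof}
Fix $j\geq2$ and split $x_{z,j}=x^\circ+\xi$ as in Lemma \ref{lem:link}, so that $\dot\xi=A_m\xi+B_w\tilde w_{j-1}$ and $\xi(0)=0$. Define
\begin{gather*}
\sigma=C\tilde x_{j-1},\qquad \zeta=\tilde u_{j-1}+k_d\tilde v_{j-1}-k_p\sigma,\\
\eta=\xi+(\sigma,0,0,0)^T.
\end{gather*}
Rows 1, 2 and 4 of \eqref{eq:error} contain no adaptive term. They give $\dot\sigma=-\tilde v_{j-1}$ and then
\begin{equation*}
h\dot\zeta=-\zeta,\qquad \dot\eta=A_m\eta+(0,0,0,\zeta/h)^T.
\end{equation*}
This autonomous system is exponentially stable, and its initial state is linear in $\tilde x_{j-1}(0)$. The velocity component of $\xi$ equals that of $\eta$. Its modulus is therefore at most $q(t)=K\varepsilon e^{-\mu t}$, where $K,\mu>0$ depend only on $h,\bar\tau,k_p,k_d$.

Let $I(t)=\int_0^tq$. We claim that, for all $j\in\alpha_N$,
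\begin{equation}\label{eq:claim}
v_{z,j}\geq-\gamma\mathcal Z-q-I/h.
\end{equation}
For $j=1$ this follows from \eqref{eq:induction}. If it holds for $j-1$, then by \eqref{eq:filter} the function $y=v^\circ+\gamma\mathcal Z+I/h$ satisfies
\begin{equation*}
h\dot y+y=v_{z,j-1}+\gamma\mathcal Z+q+I/h\geq0,\qquad y(0)\geq0.
\end{equation*}
So $y\geq0$ by \eqref{eq:lag}, and $v_{z,j}\geq v^\circ-q$ gives \eqref{eq:claim}. Using \eqref{eq:claim} in place of the velocity bound in \eqref{eq:induction} proves \eqref{eq:uniform} with $\kappa=K(h+1/\mu)$.
\end{proof}

\section{Conclusion}
For tracking errors that start inside the barrier and a safe nominal platoon, the collision avoidance theorem of \cite{pandey}, with its constant corrected, follows from one barrier estimate and one lemma about a single link. Under the same hypotheses, the required standstill distance need not grow with the platoon. The argument relies on predecessor-only communication and on the decoupling built into the baseline controller. Other communication structures are not covered.

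\end{document}
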